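# Minimax Dynamic Regret of Distributed Smooth Online Convex Optimization under Optimizer and Gradient Path-Length Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online convex optimization in which every agent evaluates one local gradient and exchanges one message with its neighbors per round. For strongly convex losses, gradient tracking is known to have dynamic regret $O(1+P+V)$, where $P$ and $V$ bound the path-lengths of the optimizers and of the local gradients. We determine the optimal dependence on these two quantities. Suppose that the local losses are convex and $L$-smooth, that the unconstrained global minimizers lie in a known ball of diameter $D\le P$, and that $P$ and $V$ are known. In the worst case over horizons, dimensions, and networks with mixing rate at most $\sigma\in[1/2,1)$, the minimax regret of deterministic algorithms is
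$$\Theta\left(\frac{LDP}{\sqrt{1-\sigma}}\,\ln\Big(1+\sqrt{\tfrac{V}{LP}}\Big)\right),$$
with absolute constants. Assuming $\mu$-strong convexity with $\mu\le\min\{L,V/P\}$ does not change this rate. We also determine the minimax regret on every bounded-degree expander, where the logarithm saturates at order $\ln n$ for $n$ agents.

## I. INTRODUCTION

Networks of sensors and learning agents often have to follow the minimizer of a sum of private losses that change over time. The usual measure of success is *dynamic regret*, the accumulated excess of the global loss at the agents' decisions over its current minimum. For a single agent, this regret is $O(1+\mathcal P_T)$ for every horizon $T$, where $\mathcal P_T$ is the path-length of the optimizers. This holds for smooth strongly convex losses [3], and for smooth convex losses whose gradients vanish at the optimizers [4].

Early distributed bounds carried a factor $\sqrt T$ [5]. Zhang, Ravier, Zavlanos and Tarokh [1] removed it under strong convexity by using gradient tracking. Their bound is $O(1+\mathcal P_T+\mathcal V_T)$, where the new regularity $\mathcal V_T$ is the path-length of the local gradients. It was later shown that the gradients need only be compared at the optimizers [2], and that many related methods satisfy bounds of the same additive form [6]. Eshraghi and Liang [7] obtained $O(1+\mathcal P_T)$ for strongly convex losses, with $\Theta(\log t)$ exchanges in round $t$ and a constant that grows with the network size. Nearly matching upper and lower bounds are known for distributed static regret [8]. Momentum has been studied for centralized time-varying problems [9], recently without strong convexity when several steps are allowed per round [10].

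These results leave open how dynamic regret must depend on $\mathcal V_T$ and on the network, and whether strong convexity is needed to remove the horizon. In this paper we answer these questions for smooth convex losses whose unconstrained minimizers lie in a known ball of diameter $D$. Let $P\ge D$ and $V$ be known bounds on $\mathcal P_T$ and $\mathcal V_T$. For deterministic algorithms, in the worst case over horizons, dimensions and networks with mixing rate at most $\sigma\ge1/2$, Theorem IV.4 shows that the minimax regret has order
$$\frac{D\sqrt{LPV}}{\sqrt{1-\sigma}}\quad\text{if }V\le LP,\qquad\qquad \frac{LDP}{\sqrt{1-\sigma}}\,\ln\frac{eV}{LP}\quad\text{if }V\ge LP .$$
Thus the additive bound has the right order only when $V$ and $LP$ are comparable. A large gradient path-length costs only a logarithm, and this logarithm cannot be avoided uniformly in the network size, even for scalar quadratic losses. Strong convexity is not needed for the upper bound, and for given budgets it does not improve the rate as long as $\mu\le\min\{L,V/P\}$.

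The algorithm is a projected, constant-momentum form of accelerated gradient tracking [11], [12]. Its analysis borrows from [12] the idea of absorbing gradient differences into a Bregman term. We also use Chebyshev mixing [13], spread over blocks of rounds as in [8], and interleaved copies as in [14]. The lower bound for small $V$ adapts Nesterov's chain [15], split between distant agents as in [13], [16], with a resisting oracle [17]. The lower bound for large $V$ rests on false alarms: an agent cannot distinguish a move of the optimizer from a local disturbance that cancels elsewhere. It is analogous to the trade-off between delay and false alarms in change detection [18]. For a fixed objective, expanders were recently used to obtain a different logarithmic lower bound [19].

Section II gives the model. Section III presents the algorithm and its regret. Section IV proves the matching lower bounds, and Section V concludes.

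## II. REVIEW AND PRELIMINARIES

There are $n$ agents on a connected undirected graph $\mathcal G$. In round $t=1,\dots,T$, agent $i$ chooses $x_{i,t}\in\mathbb R^d$, observes $\nabla f_{i,t}(x_{i,t})$, and then exchanges one message with each neighbor. The global loss is $f_t=\frac1n\sum_i f_{i,t}$. (The sum is used in [1], which multiplies the regret by $n$.)

**Assumption II.1.** Every $f_{i,t}:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

**Assumption II.2.** Every $f_t$ has a minimizer $x_t^*$ over $\mathbb R^d$ that lies in the known ball $X$ of diameter $D$ centered at the origin.

**Assumption II.3.** The agents have a symmetric doubly stochastic matrix $W$ supported on $\mathcal G$, with mixing rate $\|W-\frac1n\mathbf 1\mathbf 1^T\|\le\sigma$ for a known $\sigma\in(0,1)$. We write $\tau=(1-\sigma)^{-1/2}$.

With $x_0^*=0$, the dynamic regret and the optimizer path-length are
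$$R_T=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big),\qquad \mathcal P_T=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\| .$$
The gradient path-length is $\mathcal V_T=\sum_{t=1}^Tv_t$, where
$$v_1=\max_i\|\nabla f_{i,1}(0)\|,\qquad v_t=\max_i\sup_{x\in X}\|\nabla f_{i,t}(x)-\nabla f_{i,t-1}(x)\|\quad(t\ge2).$$
The terms with $t=1$ take the place of the initialization constants in [1]. Following [2], let $v_t^*\le v_t$ be obtained by evaluating at $x=x_{t-1}^*$ instead of taking the supremum, with $v_1^*=v_1$. Put $\mathcal V_T^*=\sum_tv_t^*$.

For budgets $P,V>0$, define $\rho=V/(LP)$. Both small and large ratios arise in the sensor model of [1], where $f_{i,t}(x)=\frac12\|C_i(x-x_t^*)\|^2$. The ratio is small when the targets move along weakly observed directions. It becomes large if we add fluctuating sensor errors whose gradients cancel across the network.

Define the minimax regret
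$$\mathcal R_{\mathcal G}(P,V,\mu)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{T,\ \text{losses}}R_T .$$
The infimum is over deterministic algorithms, which may know $\mathcal G$ and all parameters and may send messages of any size. The losses satisfy Assumptions II.1 and II.2, $\mathcal P_T\le P$ and $\mathcal V_T\le V$, and every $f_t$ is $\mu$-strongly convex, where $\mu=0$ is allowed. Let $\mathcal R_\sigma$ be the supremum of $\mathcal R_{\mathcal G}$ over all networks that satisfy Assumption II.3.

For a stacked vector $a=(a_1,\dots,a_n)$, write $\bar a=\frac1n\sum_ia_i$ and $a_\perp=a-\mathbf 1\bar a$. We use the normalized inner product $\langle a,b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle$, so that $\|a-\mathbf 1x\|^2=\|\bar a-x\|^2+\|a_\perp\|^2$. The projection $\Pi$ onto $X$ acts on each component. We recall from [15, Theorem 2.1.5] that a convex $L$-smooth function $F$ satisfies
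$$\tfrac1{2L}\|\nabla F(x)-\nabla F(x')\|^2\le F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle\le\tfrac L2\|x-x'\|^2 .\tag{1}$$

An *$(r,\varepsilon)$-protocol* uses $r$ exchanges to compute $a\mapsto Ka$, where $K\mathbf 1=\mathbf 1$, $\mathbf 1^TK=\mathbf 1^T$ and $\|K-\frac1n\mathbf 1\mathbf 1^T\|\le\varepsilon$. It preserves averages and satisfies $\|(Ka)_\perp\|\le\varepsilon\|a_\perp\|$. We use two standard protocols.

- *Chebyshev mixing* [13]. Let $K=\mathsf T_r(W/\sigma)/\mathsf T_r(1/\sigma)$, where $\mathsf T_r$ is the Chebyshev polynomial, evaluated by its three-term recurrence. Since $\operatorname{arcosh}(1/\sigma)\ge1/\tau$, the error is at most $1/\mathsf T_r(1/\sigma)\le2e^{-r/\tau}$. Hence $r=\lceil\tau\ln(2/\varepsilon)\rceil$ suffices.
- *Exact averaging.* Summing up a known breadth-first tree and broadcasting the result is a $(2\operatorname{diam}\mathcal G,\,0)$-protocol.

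## III. ALGORITHM AND PERFORMANCE ANALYSIS

Divide time into blocks of $r$ rounds. We run two independent copies of Algorithm 1. One makes the decisions in the odd blocks and the other in the even blocks. Each copy communicates while the other makes decisions. In every round, an agent therefore evaluates one gradient and sends at most three vectors in $\mathbb R^d$ to each neighbor.

> **Algorithm 1: Block gradient tracking with momentum (one copy)**
>
> **Require:** An $(r,\varepsilon)$-protocol $K$ with $\varepsilon\le\frac14$, and $\theta\in(0,\frac12]\cup\{1\}$. Set $w^1=z^1=y^0=g^0=0$.
>
> For $k=1,2,\dots$, let $I_k$ be the $k$-th block assigned to this copy.
>
> 1. Set $x^k=\Pi\big((1-\theta)w^k+\theta z^k\big)$. Agent $i$ plays $x_i^k$ throughout $I_k$ and records $g_i^k=\frac1r\sum_{t\in I_k}\nabla f_{i,t}(x_i^k)$.
> 2. During the next block, the agents compute
> $$y^k=K(y^{k-1}+g^k-g^{k-1}),$$
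> $$z^{k+1}=\Pi\Big(Kz^k-\frac{y^k}{24\theta L}\Big),$$
> $$w^{k+1}=(1-\theta)Kw^k+\theta z^{k+1}.$$

By induction, $\bar y^k=\bar g^k$, $\ \bar w^{k+1}=(1-\theta)\bar w^k+\theta\bar z^{k+1}$, and $\bar z^k,\bar w^k\in X$.

Assumptions II.1 and II.2 hold throughout this section. We may take $T=2rN$, because repeating the last loss preserves the path-lengths and cannot decrease the regret. Fix one copy. All sums over $k$ run from $1$ to $N$. Let $F_{i,k}=\frac1r\sum_{t\in I_k}f_{i,t}$, let $G_k(x)$ be the stack of the vectors $\nabla F_{i,k}(x)$, and let
$$h_k(x)=\frac1r\sum_{t\in I_k}\big(f_t(x)-f_t(x_t^*)\big)\ge0 .$$
Let $u_k$ be the optimizer in the first round of $I_k$, with $u_0=0$. Put $q_k=\|x^k-\mathbf 1\bar w^{k+1}\|$ and
$$S=\sum_kh_k(\bar w^{k+1}),\qquad Q=\sum_kq_k^2,\qquad\delta=\sum_kh_k(u_k).$$

**Lemma III.1.** The regret in the blocks of this copy is at most $r(2S+LQ)$.

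*Proof.* Since $h_k$ is nonnegative and $L$-smooth, $\|\nabla h_k(w)\|^2\le2Lh_k(w)$ for all $w$. With (1) and Young's inequality, this gives $h_k(x)\le2h_k(w)+L\|x-w\|^2$. Take $x=x_i^k$ and $w=\bar w^{k+1}$, average over $i$, and sum over $k$. ∎

We compare the observed gradients with gradients at a common point, chosen according to $\theta$.

- If $\theta=1$, let $\beta_k=\|g^k-G_k(u_k)\|$ and $\nu_k=\|G_k(u_k)-G_{k-1}(u_{k-1})\|$, where $G_0=0$.
- If $\theta\le\frac12$, let $\beta_k=\|g^k-G_k(\bar w^k)\|$, $\ \nu_1=\|G_1(0)\|$, and $\nu_k=\sup_{x\in X}\|G_k(x)-G_{k-1}(x)\|$ for $k\ge2$.

In both cases, with $\beta_0=q_0=0$, the triangle inequality gives
$$\|g^k-g^{k-1}\|\le\nu_k+\beta_k+\beta_{k-1}+Lq_{k-1}.\tag{2}$$
In the second case we used $\|G_{k-1}(\bar w^k)-g^{k-1}\|\le Lq_{k-1}$. Write $\nu=\sum_k\nu_k$ and $B=\sum_k\beta_k^2$.

**Lemma III.2.** If $\theta\le\frac12$, then $\delta\le D\mathcal V_T$ and $\nu\le\mathcal V_T$. If $\theta=1$, then $\delta\le\frac12LD\mathcal P_T$ and $\nu\le\mathcal V_T^*+3L\mathcal P_T$.

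*Proof.* Let $t(k,j)$ be the $j$-th round of $I_k$, with $t(0,j)=0$.

Suppose that $\theta\le\frac12$. Let $s=t(k,1)$ and $t\in I_k$. On $X$, the function $f_t-f_s$ is Lipschitz with constant $v_{s+1}+\dots+v_t$. Since $f_s(u_k)\le f_s(x_t^*)$, we get $f_t(u_k)-f_t(x_t^*)\le D\sum_{t'\in I_k}v_{t'}$. This bounds $\delta$. Pairing corresponding rounds of $I_{k-1}$ and $I_k$ gives
$$\nu_k\le\frac1r\sum_{j=1}^r\ \sum_{t(k-1,j)<t\le t(k,j)}v_t .\tag{3}$$
For each $j$ these ranges are disjoint as $k$ varies, so $\nu\le\mathcal V_T$.

Suppose that $\theta=1$, and let $p_k$ be the length of the optimizer path inside $I_k$. For $t\in I_k$ we have $\|u_k-x_t^*\|\le\min\{D,p_k\}$ and $\nabla f_t(x_t^*)=0$. Thus (1) gives $h_k(u_k)\le\frac12LDp_k$, which bounds $\delta$.

Let $\gamma_t$ be the stack of the vectors $\nabla f_{i,t}(x_t^*)$, and let $\Gamma_k$ be its average over $I_k$, with $\gamma_0=\Gamma_0=0$. We have $\|\gamma_t-\gamma_{t-1}\|\le v_t^*+L\|x_t^*-x_{t-1}^*\|$. The pairing in (3) then gives $\sum_k\|\Gamma_k-\Gamma_{k-1}\|\le\mathcal V_T^*+L\mathcal P_T$. Since $\|G_k(u_k)-\Gamma_k\|\le Lp_k$ and $\sum_kp_k\le\mathcal P_T$, the bound on $\nu$ follows. ∎

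Next we bound the network errors in terms of
$$M=\theta^2\sum_k\|\bar z^{k+1}-\bar z^k\|^2,\qquad Z=\theta^2\sum_k\|z_\perp^{k+1}\|^2 .$$
Both quantities will appear with a negative sign in the descent inequality, so no contraction toward the optimizer is needed.

**Lemma III.3.** We have $Q\le M+6Z$ and
$$\theta\sum_k\|y^k_\perp\|\,\|z_\perp^{k+1}\|\le\frac43\theta\varepsilon D\nu+\frac B{4L}+\frac L6Q+LZ .\tag{4}$$

*Proof.* Since $\bar w^{k+1}\in X$ and $\Pi$ is nonexpansive,
$$q_k^2\le\theta^2\|\bar z^{k+1}-\bar z^k\|^2+\|(1-\theta)w_\perp^k+\theta z_\perp^k\|^2 .$$
Moreover, $\|w_\perp^{k+1}\|\le\varepsilon\|w_\perp^k\|+\theta\|z_\perp^{k+1}\|$ and $w^1=z^1=0$. Minkowski's inequality gives $(\sum_k\|w_\perp^k\|^2)^{1/2}\le\frac43\sqrt Z$. Hence $Q\le M+(\frac73)^2Z\le M+6Z$.

The tracker satisfies $\|y^k_\perp\|\le\varepsilon(\|y_\perp^{k-1}\|+\|g^k-g^{k-1}\|)$. By (2),
$$\|y_\perp^k\|\le\sum_{j=1}^k\varepsilon^{k-j+1}\nu_j+\sum_{j=1}^k\varepsilon^{k-j+1}(\beta_j+\beta_{j-1}+Lq_{j-1}).$$
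The convolution kernel has mass at most $\varepsilon/(1-\varepsilon)\le\frac43\varepsilon\le\frac13$. As sequences in $k$, the first sum therefore has $\ell_1$ norm at most $\frac43\varepsilon\nu$, and the second has $\ell_2$ norm at most $\frac13(2\sqrt B+L\sqrt Q)$. Use $\|z_\perp^{k+1}\|\le D$ for the first and the Cauchy–Schwarz inequality for the second. The left side of (4) is then at most
$$\tfrac43\theta\varepsilon D\nu+\tfrac23\sqrt{BZ}+\tfrac L3\sqrt{QZ}.$$
Finally, $\frac23\sqrt{BZ}\le\frac B{4L}+\frac49LZ$ and $\frac L3\sqrt{QZ}\le\frac L6(Q+Z)$. ∎

**Lemma III.4.** We have
$$S-(1-\theta)\sum_kh_k(\bar w^k)+LQ\le\theta\delta+24\theta^2LD\mathcal P_T+\tfrac43\theta\varepsilon D\nu .\tag{5}$$

*Proof.* Define
$$E_k(x)=\frac1n\sum_i\Big(F_{i,k}(x)-F_{i,k}(x_i^k)-\langle g_i^k,x-x_i^k\rangle\Big).$$
The function $h_k-E_k$ is affine with gradient $\bar g^k$. By (1), $E_k\ge0$ and $E_k(\bar w^{k+1})\le\frac L2q_k^2$. For both choices of $\beta_k$, (1) also gives
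$$(1-\theta)E_k(\bar w^k)+\theta E_k(u_k)\ge\frac{\beta_k^2}{4L}.$$
Evaluating the affine function at $\bar w^{k+1}=(1-\theta)\bar w^k+\theta u_k+\theta(\bar z^{k+1}-u_k)$, we obtain
$$h_k(\bar w^{k+1})\le(1-\theta)h_k(\bar w^k)+\theta h_k(u_k)-\frac{\beta_k^2}{4L}+\frac L2q_k^2+\theta\langle\bar g^k,\bar z^{k+1}-u_k\rangle .\tag{6}$$

The optimality condition of the projection defining $z_i^{k+1}$, averaged over $i$, yields
$$\theta\langle y^k,z^{k+1}-\mathbf 1u_k\rangle\le12\theta^2L\Big(\|Kz^k-\mathbf 1u_k\|^2-\|z^{k+1}-\mathbf 1u_k\|^2-\|z^{k+1}-Kz^k\|^2\Big).$$
The left side equals $\theta\langle\bar g^k,\bar z^{k+1}-u_k\rangle+\theta\langle y^k_\perp,z_\perp^{k+1}\rangle$. The bracket on the right is at most
$$\|\bar z^k-u_k\|^2-\|\bar z^{k+1}-u_k\|^2-\|\bar z^{k+1}-\bar z^k\|^2+\varepsilon^2\|z_\perp^k\|^2-\|z_\perp^{k+1}\|^2 .$$
Since $\bar z^1=u_0$, the first two terms sum to at most
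$$\sum_k\big(\|\bar z^k-u_k\|^2-\|\bar z^k-u_{k-1}\|^2\big)\le2D\sum_k\|u_k-u_{k-1}\|\le2D\mathcal P_T .$$
Using (4) and $12(1-\varepsilon^2)\ge11$, we get
$$\theta\sum_k\langle\bar g^k,\bar z^{k+1}-u_k\rangle\le24\theta^2LD\mathcal P_T+\frac43\theta\varepsilon D\nu+\frac B{4L}+\frac L6Q-12LM-10LZ .$$
Substitute this into the sum of (6). The terms in $B$ cancel. By Lemma III.3, $\frac53Q\le12M+10Z$, so the remaining terms satisfy $\frac23LQ-12LM-10LZ\le-LQ$. This proves (5). ∎

**Theorem III.5.** Let Assumptions II.1 and II.2 hold. For every $T$, the two copies of Algorithm 1 satisfy
$$R_T\le rD\big(102\,L\mathcal P_T+6\,\varepsilon\mathcal V_T^*\big)\qquad\text{if }\theta=1,\tag{7}$$
$$R_T\le rD\big(96\,\theta L\mathcal P_T+8\,\mathcal V_T/\theta\big)\qquad\text{if }\theta\le\tfrac12.\tag{8}$$

*Proof.* By Lemma III.1, each copy has regret at most $\frac{2r}\theta(\theta S+LQ)$.

If $\theta=1$, Lemmas III.2 and III.4 give $S+LQ\le25.5\,LD\mathcal P_T+\frac43\varepsilon D\mathcal V_T^*$. Adding the two copies proves (7).

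Let $\theta\le\frac12$. For $k\ge2$, the function $h_k-h_{k-1}$ is $\nu_k$-Lipschitz on $X$, and $h_{k-1}(u_k)\ge0$. Therefore
$$h_k(\bar w^k)\le h_{k-1}(\bar w^k)+h_k(u_k)+D\nu_k .$$
Convexity gives $h_1(0)\le h_1(u_1)+D\nu_1$. Hence $\sum_kh_k(\bar w^k)\le S+2D\mathcal V_T$ by Lemma III.2. Substituting into (5),
$$\theta S+LQ\le24\theta^2LD\mathcal P_T+\big(2(1-\theta)+\theta+\tfrac\theta3\big)D\mathcal V_T\le24\theta^2LD\mathcal P_T+2D\mathcal V_T .$$
Adding the two copies proves (8). ∎

**Remark III.6.** Chebyshev mixing with $\theta=1$ and $\varepsilon=\frac14$ needs no knowledge of $T$ or of the path-lengths. It already gives $R_T=O(\tau D(L\mathcal P_T+\mathcal V_T^*))$. This has the additive form of [1], [2], without strong convexity and without dependence on $n$. Unlike those methods, it uses the ball $X$.

## IV. LOWER BOUNDS AND MINIMAX REGRET

Information travels one edge per round. The lower bounds use only the following consequence of this fact.

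**(C)** During a block of $r$ rounds, the decisions of agent $i$ do not depend on the losses received in that block by agents at distance at least $r$ from $i$.

Throughout this section, $P\ge D$ and $J=\lfloor P/D\rfloor\ge P/(2D)$. The letter $c$ denotes positive absolute constants. We begin with the false-alarm argument.

**Lemma IV.1.** Suppose that the agents are partitioned into classes $C_1,\dots,C_m$, and that each set $N_j=\{i:\operatorname{dist}(i,C_j)<r\}$ has at most $n/2$ members. For every $d\ge1$ and every algorithm, possibly randomized, there are losses $f_{i,t}(x)=\frac L2\|x-b_{i,t}\|^2$ with $b_{i,t}\in X$, $\mathcal P_T\le P$ and $\mathcal V_T\le V$ such that
$$\mathbb E\,R_T\ge\frac{rLDP}{192}\min\{1,\rho/m\}^2 .$$
This remains true if each agent observes its whole local loss after deciding.

*Proof.* Fix a vector $b$ of length $a=\frac D2\min\{1,\rho/m\}$, and define $m+1$ patterns.

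- Pattern $0$ is a true move: $b_{i,t}=b$ for all $i$. The optimizer is $b$.
- Pattern $j\in\{1,\dots,m\}$ is a false alarm: $b_{i,t}=b$ on $N_j$, and $b_{i,t}=-\frac{|N_j|}{n-|N_j|}\,b$ elsewhere. The optimizer is $0$.

There are $J$ phases, each consisting of $m$ blocks of $r$ rounds. In each block we draw a pattern uniformly and independently, until pattern $0$ has been used in the current phase. In the remaining blocks of that phase, all $b_{i,t}$ are zero.

Each phase contains at most one true move, so $\mathcal P_T\le2aJ\le P$. All $b_{i,t}$ have norm at most $a$ and are constant within blocks, so $\mathcal V_T\le2La\,mJ\le V$.

Consider a block in which a pattern is drawn, and condition on the past and on the algorithm's random bits. Let $i\in C_j$. Patterns $0$ and $j$ agree on $N_j$, so by (C) agent $i$ makes the same decisions under both. For any such decision $x$, the regrets under these two patterns add up to
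$$\tfrac L2\big(\|x-b\|^2+\|x\|^2\big)\ge\tfrac14La^2 .$$
This applies to every agent, so the conditional expected regret of the block is at least $rLa^2/(4(m+1))$.

Each block has a draw with probability at least $(m/(m+1))^m\ge\frac13$. The total expected regret is therefore at least
$$J\cdot\frac m3\cdot\frac{rLa^2}{4(m+1)}\ge\frac{JrLa^2}{24}.$$
Some realization of the losses attains this average, which gives the claim. ∎

For small $\rho$, we need a small change of the gradients to create a problem that takes a long time to solve. We achieve this by spreading the linear term over a long initial segment of a chain.

**Lemma IV.2.** Suppose that two sets of agents $A_0,A_1$, each of size $\alpha n\ge n/4$, are at distance at least $r\ge1$. Let $\rho\le1/288$. For all sufficiently large $d$ and every deterministic algorithm, there are $L$-smooth, $(V/P)$-strongly convex quadratic local losses satisfying Assumption II.2, $\mathcal P_T\le P$ and $\mathcal V_T\le V$, such that
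$$R_T\ge c\,rLDP\sqrt\rho .$$

*Proof.* Set
$$k=\Big\lfloor\sqrt{\tfrac{\alpha}{72\rho}}\Big\rfloor\ge1,\quad\omega=\frac{\alpha L}4,\quad\lambda=\frac{\omega}{18k^2},\quad a=\frac D8,\quad b=\frac{2\lambda a}{\sqrt{3k}} .$$
Then $V/P\le\lambda\le4V/P\le L/2$. There are $J$ phases of $k$ blocks of $r$ rounds, so $T=Jkr$. Let $d\ge3kJ+nT$.

*The losses.* We will choose orthonormal vectors $e_j^q$ for $1\le q\le J$ and $1\le j\le3k$. For $j<3k$, *link* $(q,j)$ is the function $\frac L8\langle x,e_j^q-e_{j+1}^q\rangle^2$. It is held at all times by every agent in $A_{j\bmod2}$. During phase $q$, let
$$f_{i,t}(x)=\frac\lambda2\|x\|^2-b\sum_{j=1}^k\langle x,e_j^q\rangle+(\text{sum of all links held by }i).$$
The links of one agent involve disjoint pairs of vectors, so its Hessian lies between $\lambda I$ and $(\lambda+L/2)I$. Only the linear term changes with time. It has norm $2\lambda a/\sqrt3$, and successive linear terms are orthogonal. Hence $\mathcal V_T\le2\lambda aJ\le V$.

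*The optimizers.* In phase $q$ the optimizer is $\sum_j\xi_je_j^q$, where
$$\lambda\xi_j+\omega\sum_{j'\sim j}(\xi_j-\xi_{j'})=b\,\mathbb 1\{j\le k\}$$
and $\sim$ denotes adjacency on the path $1,\dots,3k$. The equation at a smallest coordinate shows that $\xi\ge0$. Summing all equations gives $\lambda\sum_j\xi_j=bk$, so the mean coordinate is $b/(3\lambda)$. Summing the first $j$ equations gives
$$\omega|\xi_j-\xi_{j+1}|=\Big|b\min\{j,k\}-\lambda\sum_{j'\le j}\xi_{j'}\Big|\le bk .$$
Any two coordinates thus differ by at most $3k^2b/\omega=b/(6\lambda)$. It follows that
$$\frac a{3\sqrt{3k}}\le\xi_j\le\frac a{\sqrt{3k}}\qquad\text{for all }j .$$
Consequently $\|x_t^*\|\le a$ and $\mathcal P_T\le2aJ\le P$. By strong convexity, a decision in phase $q$ that is orthogonal to $e_{2k+1}^q,\dots,e_{3k}^q$ has regret at least $\lambda a^2/54$.

*The choice of vectors.* We construct the run block by block, keeping the gradients already returned in earlier blocks. Each new vector is chosen orthogonal to all earlier vectors and to all decisions determined so far. The dimension is large enough for this.

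At the start of phase $q$, choose $e_1^q,\dots,e_k^q$. Index the blocks of the phase by $j=k,\dots,2k-1$. In block $j$, proceed as follows.

1. Run the block with every link that contains an unchosen vector omitted. Keep only the decisions of the agents in $A_{(j+1)\bmod2}$.
2. Choose $e_{j+1}^q$.
3. Run the block again with link $(q,j)$ included, and keep all decisions and gradients.

The added link changes only the losses of $A_{j\bmod2}$. By (C), step 3 reproduces the decisions kept in step 1. At the end of the phase, choose $e_{2k+1}^q,\dots,e_{3k}^q$.

It remains to check that this is the algorithm's run on the full losses. In step 3, the omitted link $(q,j+1)$ belongs to $A_{(j+1)\bmod2}$. The decisions of these agents in the block are orthogonal to $e_{j+1}^q$ by step 2, and to $e_{j+2}^q$ because that vector is chosen later. Both vectors of every other omitted link are chosen after the block. Thus every omitted link has zero gradient wherever its holder queries it, and the two runs coincide.

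All decisions in phase $q$ are orthogonal to $e_{2k+1}^q,\dots,e_{3k}^q$. Hence $R_T\ge Jkr\lambda a^2/54\ge c\,rLDP\sqrt\rho$. ∎

We now construct networks on which both lemmas are sharp. We use the following fact: there is an absolute $\gamma>0$ such that, for every even $m\ge4$, some 3-regular graph on $m$ vertices has Laplacian spectral gap at least $\gamma$. For large $m$ this follows from Friedman's theorem [20], by which the second adjacency eigenvalue of a random 3-regular graph is at most $2\sqrt2+o(1)$ with probability tending to one. For the finitely many other $m$, any connected 3-regular graph will do.

**Lemma IV.3.** For every $\sigma\in[\frac12,1)$ and integer $s\ge1$, there is a network with $n=O(\tau2^s)$ agents that satisfies Assumption II.3 and for which

- the hypothesis of Lemma IV.1 holds with $m=6\cdot2^s$ and some $r\ge c\tau s$;
- the hypothesis on $A_0,A_1$ in Lemma IV.2 holds with some $r\ge c\tau$.

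*Proof.* Let $\mathcal H$ be such a 3-regular graph on $m=6\cdot2^s$ vertices, and let $\ell=\lceil\tau\rceil\le2\tau$. Form $\mathcal H'$ by inserting $6\ell$ new vertices into each edge. For an original vertex $j$, let $C_j$ consist of the vertices within distance $3\ell$ of $j$. These classes partition $\mathcal H'$. Each has $9\ell+1$ vertices, namely $j$ and three legs of length $3\ell$.

Let $\psi$ be a function on $\mathcal H'$. Let $\mathcal E$ be the sum of its squared differences over the edges, and let $\psi_0$ be its mean over the original vertices. Then
$$\sum_v(\psi(v)-\psi_0)^2\le2\sum_j\sum_{v\in C_j}(\psi(v)-\psi(j))^2+2(9\ell+1)\sum_j(\psi(j)-\psi_0)^2 .$$
By the Cauchy–Schwarz inequality along the legs, the first term is at most $18\ell^2\mathcal E$. By the spectral gap of $\mathcal H$ and the same inequality along the subdivided edges, the second is at most $2(9\ell+1)(6\ell+1)\mathcal E/\gamma$. So the Laplacian $\mathcal L$ of $\mathcal H'$ has gap at least $1/(C\ell^2)$, where $C=18+140/\gamma$.

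Let $p=\lceil48C\rceil$ and $W=(I-\mathcal L/6)^p$. Let $\mathcal G$ join the vertices at distance at most $p$ in $\mathcal H'$. The matrix $I-\mathcal L/6$ is symmetric, doubly stochastic and positive semidefinite. Hence $W$ is supported on $\mathcal G$ and has mixing rate at most
$$e^{-p/(6C\ell^2)}\le e^{-2(1-\sigma)}\le\sigma .$$

If $j$ and $j'$ are more than $s$ apart in $\mathcal H$, then $C_j$ and $C_{j'}$ are more than $6\ell s$ apart in $\mathcal H'$. At most $3\cdot2^s=m/2$ vertices of $\mathcal H$ lie within distance $s$ of $j$. This proves the first claim with $r=\lceil6\ell s/p\rceil$.

For the second claim, let $A_0$ and $A_1$ consist of the vertices whose distance in $\mathcal H'$ to the nearest original vertex lies in $[1,\ell]$ and in $[2\ell+1,3\ell]$, respectively. Each set has $3\ell m\ge n/4$ members, and their distance in $\mathcal G$ is at least $\lceil\ell/p\rceil$. ∎

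**Theorem IV.4.** Let $\sigma\in[\frac12,1)$, $P\ge D$, $V>0$ and $0\le\mu\le\min\{L,V/P\}$. Then, up to absolute constant factors,
$$\mathcal R_\sigma(P,V,\mu)\asymp\frac{LDP}{\sqrt{1-\sigma}}\,\ln\left(1+\sqrt{\frac V{LP}}\right).$$
The upper bound is attained by Algorithm 1 with Chebyshev mixing and parameters chosen from $\rho$. If $V\ge LP$, the statement also holds for randomized algorithms, in every fixed dimension, and with the budget imposed on $\mathcal V_T^*$ instead of $\mathcal V_T$.

*Proof.* We first prove the upper bound. If $\rho\le\frac14$, take $\theta=\sqrt\rho$ and $\varepsilon=\frac14$. Then (8) gives
$$R_T\le104\,\lceil\tau\ln8\rceil\,LDP\sqrt\rho .$$
If $\rho>\frac14$, take $\theta=1$ and $\varepsilon=\min\{\frac14,1/\rho\}$. Then (7) gives
$$R_T\le108\,\big\lceil\tau\ln\max\{8,2\rho\}\big\rceil\,LDP .$$
Both bounds are $O(\tau LDP\ln(1+\sqrt\rho))$.

For the lower bound with $\rho\le1/288$, apply Lemma IV.2 to the network of Lemma IV.3 with $s=1$. The losses are $\mu$-strongly convex because $\mu\le V/P$.

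If $\rho>1/288$, take $s=\max\{1,\lfloor\log_2(\rho/6)\rfloor\}$ and apply Lemma IV.1. Here $m\le\max\{12,\rho\}$, so $\min\{1,\rho/m\}\ge c$. Also $s\ge c\ln(1+\sqrt\rho)$, and the losses are $\mu$-strongly convex because $\mu\le L$.

The last statement holds because only (7) and Lemma IV.1 are used when $\rho\ge1$, and $\mathcal V_T^*\le\mathcal V_T$. ∎

The logarithm also appears on every sparse, well-connected network, up to a limit set by the network size.

**Theorem IV.5.** Let $\mathcal G$ have $n\ge2$ agents and maximum degree $\Delta$, and let Assumption II.3 hold. For $P,V,\mu$ as in Theorem IV.4,
$$\mathcal R_{\mathcal G}(P,V,\mu)\asymp LDP\,\ln\Big(1+\sqrt{\min\{\rho,n\}}\Big),$$
with constants that depend only on $\Delta$ and $\sigma$.

*Proof.* For $\rho\le n$, use the upper bounds in the previous proof, which hold for all $\sigma\in(0,1)$. For $\rho>n$, use (7) with exact averaging. The entries of $W^j$ are within $\sigma^j$ of $1/n$, so they are positive once $\sigma^j<1/n$. Hence $\operatorname{diam}\mathcal G=O(\ln n)$, and the upper bound follows.

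For the lower bound with $\rho\le1/288$, use Lemma IV.2 with $r=1$ and any two disjoint sets of size $\lfloor n/2\rfloor$.

Otherwise, let $m=\max\{3,\lfloor\min\{\rho,n\}\rfloor\}$, so that $\min\{1,\rho/m\}\ge c$. Split the agents into $m$ possibly empty classes of size at most $\lceil n/m\rceil\le n/2$. Lemma IV.1 then applies with $r=1$. If $m\ge4$, we also have $|N_j|\le(2n/m)(\Delta+1)^{r-1}$, so it applies with $r=1+\lfloor\log_{\Delta+1}(m/4)\rfloor$. ∎

**Remark IV.6.** The conditions $P\ge D$ and $\mu\le V/P$ only exclude redundant budgets. Strong convexity gives $\mu\|x_t^*-x_{t-1}^*\|\le\|\nabla f_t(x_{t-1}^*)\|\le v_t$, and hence $\mathcal P_T\le\mathcal V_T/\mu$. Also, all optimizers lie within distance $\mathcal P_T$ of the origin. For arbitrary budgets and $\mu\le L$, the rates in both theorems therefore hold after replacing $P$ by $P'=\min\{P,V/\mu\}$ and $D$ by $\min\{D,P'\}$.

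**Remark IV.7.** Letting $V\to\infty$ in Theorem IV.4 shows that no regret bound can depend only on $\mathcal P_T$, $L$, $\mu$, $D$ and $\sigma$. This holds even for scalar quadratics with $\mu=L$ and gradients bounded by $LD$ on $X$. Allowing a fixed number of exchanges per round does not help, since it divides the distances in (C) by at most that number. The conclusion concerns bounds that are uniform in $n$. On a fixed known network, (7) with exact averaging gives $O(\operatorname{diam}\mathcal G\cdot LD\mathcal P_T)$.

## V. CONCLUSIONS

We determined, up to absolute constants, the worst-case dynamic regret of deterministic distributed algorithms for smooth convex losses with minimizers in a known ball. The rate is a single function of the two path-lengths used in [1] and of the mixing rate $\sigma\ge1/2$. Momentum attains it when the gradients move little, and longer mixing attains it when they move a lot.

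Two questions remain open. The optimal tuning uses the ratio $V/(LP)$, and we do not give an algorithm that adapts to it. For small $V$, our lower bound requires deterministic algorithms and high dimension, so the rates for randomized algorithms and for fixed dimension are not settled in that regime.
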